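# Two moments determine the heavy-traffic delay in the modified Erlang loss system up to a factor of order √c

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $c$-channel system of Morozov, Rogozin, Nguyen and Phung-Duc, where primary users form an Erlang loss system and secondary users queue for the remaining channels. Their simulations suggest that the secondary delay grows with the variance of the primary service time. We determine how far this is true when secondary service times are exponential and the secondary load approaches the stability limit. For every primary load and every primary distribution with finite variance, the scaled mean waiting time lies between an explicit two-moment formula and $\min\{c,1+432\sqrt c\}$ times that formula. A factor 4 suffices if the primary load is at most $c$. In general the order $\sqrt c$ cannot be improved. Under primary overload and with short secondary services, constant primary service times can cause a larger heavy-traffic delay than exponential ones. This is possible if and only if $c\ge5$, and the supremum of the ratio is then $4^{c-1}/\binom{2c}{c}\sim\sqrt{\pi c}/4$.

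## 1. Introduction

In a cognitive radio network, secondary users transmit on the channels that primary users leave free. A designer needs to know which statistics of the primary traffic govern the service they receive. Morozov, Rogozin, Nguyen and Phung-Duc [1] proved that the maximal secondary throughput depends on the primary service time only through its mean. From simulations with exponential and Erlang distributions, they also concluded that the secondary waiting time increases with the primary variance. One might therefore hope to complement their one-moment stability condition by a two-moment delay formula.

For the ordinary multiserver queue, two moments do not determine the mean delay at a fixed load [2], but they do so exactly in heavy traffic [3]. Bounds that are uniform in the number of servers are given in [4, 5]. These results do not cover a queue served by the idle channels of a loss system. The relevant quantity there is the asymptotic variance of the carried traffic. Beneš [6] treated it for exponential service, and Srikant and Whitt [7] developed approximations for related variances with general service. For a pure loss system with priorities, Yang et al. [8] observed by simulation that more variable service can reduce low-priority blocking.

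In this paper we show that, for $c\ge2$, no two-moment formula is exact even in heavy traffic, and we find the order of the unavoidable error. Our main result bounds the error by a factor $O(\sqrt c)$, uniformly over all primary loads and all primary distributions with finite variance. We then show that constant service times attain this order, and we obtain their exact worst case against exponential service times. We are not aware of an earlier version of either result.

The heavy-traffic reduction is a routine use of the transform method [9], and our monotone coupling is of a classical type [10]. The example adapts the Bethe ansatz of Derrida and Lebowitz [11] for the exclusion process on a ring, whose diffusion constant has a similar square-root anomaly [12]. The upper bound uses no exact solution. Like the variance bounds in [13], it rests on monotonicity and a known stationary law.

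Section 2 describes the model and reduces the delay to a variance. Section 3 proves the bounds for general distributions, and Section 4 treats constant service times. Section 5 gives numerical consequences, and Section 6 concludes.

## 2. Description of the system

There are $c$ channels and two independent Poisson inputs. Primary customers have preemptive priority, and are lost if they find $c$ primary customers present. Their service times are i.i.d. copies of $S\ge0$, with distribution $F$ and variance $v<\infty$. We choose the time unit so that $\mathsf ES=1$, and denote the primary arrival rate, which is then also the load, by $a$. Let $S_e$ have the distribution $F_e(t)=\int_0^t\mathsf P(S>s)\,ds$, with $F_e(t)=0$ for $t\le0$, and put
$$\tau=\mathsf ES_e=(1+v)/2 .$$
Secondary customers arrive at rate $\lambda_2$, have exponential service times with rate $\mu_2$, and wait in an infinite buffer. Put $\rho_2=\lambda_2/\mu_2$. Let $X$ and $Q$ be the numbers of primary and secondary customers.

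The primary state $\xi$ is the collection of remaining service times, a remaining time $0$ standing for a channel without a primary customer. We write $\xi+[s]$ for $\xi$ with one more customer of remaining time $s$.

With $n$ channels, the stationary law $\pi_n$ of $\xi$ is as follows [14]: $\mathsf P(X=i)=a^i/(i!\,Z_n)$ for $i\le n$, where $Z_n=Z_n(a)=\sum_{i\le n}a^i/i!$, and given $X$ the remaining times are i.i.d. with law $F_e$. Let $\mathsf E_n$ denote expectation with $\xi\sim\pi_n$. Under $\pi_n$, put $K_n=n-X$ and
$$B_n=\mathsf P(X=n),\quad m_n=\mathsf E_nX=a(1-B_n),\quad V_n=\operatorname{Var}X,$$
$$\Delta_n=n-m_n,\qquad d_n=\Delta_n-\Delta_{n-1}.$$
We omit the index when $n=c$. Since $\mathsf E_nX(X-1)=m_nm_{n-1}=a(m_n-nB_n)$,
$$V_n=m_nd_n=m_n-aB_n\Delta_n. \tag{1}$$
We use three further facts.

* **(E1)** By (1), $0<d_n\le1$. Also $d_n$ is nondecreasing in $n$, because $B_n$ is convex in $n$ [15].
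* **(E2)** $1/B_n=\int_0^\infty(1+t/a)^ne^{-t}dt$ is increasing and convex in $n$, and is at least $1+n/a$.
* **(E3)** The ratio $\mathsf P(K_n=j+1)/\mathsf P(K_n=j)$ equals $(n-j)/a$, so $K_n$ increases stochastically with $n$. If $a\ge n$, its law is a mixture of uniform laws on sets $\{0,\dots,M\}$. Then $\mathsf EK_n^2=\mathsf E(M^2/3+M/6)\ge(4\Delta_n^2+\Delta_n)/3$, that is, $\Delta_n^2+\Delta_n\le3V_n$.

The system is positive recurrent if and only if $\rho_2<\Delta$ [1]. As in [1], $\mathsf EW_q=(\mathsf EQ-\rho_2)/\lambda_2$ is the stationary mean waiting time of secondary customers. We study
$$w_F=\lim_{\rho_2\uparrow\Delta}(\Delta-\rho_2)\,\mathsf EW_q ,$$
where $\lambda_2$ varies and all other parameters are fixed.

### 2.1. The relative value function

Let $T$ be the first time at which the $c$-channel system holds no primary customer. Let $|\xi|$ be the sum and $R(\xi)$ the largest of the remaining times. Define
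$$h(\xi)=\mathsf E_\xi\int_0^T(X(t)-m)\,dt,\qquad H(\xi)=|\xi|-h(\xi).$$
For $\xi$ with fewer than $c$ customers, put
$$u(\xi,s)=h(\xi+[s])-h(\xi),\qquad \ell_\xi(s)=s-u(\xi,s)=H(\xi+[s])-H(\xi).$$
For $0\le j<c$, put $\Psi_j(x_0,\dots,x_j)=\mathsf E_{c-1-j}H(\xi+[x_0]+\dots+[x_j])$.

**Lemma 1.**

(a) $|h|\le ce^aR$, and $h(\xi(t))+\int_0^t(X-m)\,ds$ is a martingale.

(b) $H$ is nondecreasing in each remaining time.

(c) $0\le\ell_\xi(s)\le s+2\tau$.

(d) $\Psi_j(x_0+t,\dots,x_j+t)=\Psi_j(x_0,\dots,x_j)+t(m-m_{c-1-j})$ for $t\ge0$. In particular, $\mathsf E_{c-1}u(\xi,s)=sd$.

*Proof.* (a) The process $R(\xi(t))$ is dominated by the largest remaining time $R$ in the infinite-server system with the same input. There $\int_0^R\exp\{a(1-F_e(t))\}\,dt$ has drift $-1$ while $R>0$. Hence $\mathsf E_\xi T\le e^aR(\xi)$.

Let $J_\gamma(\xi)=\mathsf E_\xi\int_0^\infty e^{-\gamma t}X\,dt$. As $\gamma\downarrow0$ we have $\gamma J_\gamma(\emptyset)\to m$, and so
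$$J_\gamma(\xi)-J_\gamma(\emptyset)=\mathsf E_\xi\int_0^Te^{-\gamma t}\big(X-\gamma J_\gamma(\emptyset)\big)dt\longrightarrow h(\xi), \tag{2}$$
with the uniform bound $ce^aR(\xi)$. The martingale property follows by passing to the limit in $J_\gamma(\xi)=\mathsf E_\xi[\int_0^te^{-\gamma s}X\,ds+e^{-\gamma t}J_\gamma(\xi(t))]$.

(b) Fix the arrival instants, and give the $n$th *accepted* customer the service time $S_n$. Its acceptance time $t_n$ is the first arrival instant after both $t_{n-1}$ and the smallest channel release time. That release time is then replaced by $t_n+S_n$. By induction, $t_n$ and the ordered release times are nondecreasing in the initial remaining times $r_i$. Since
$$J_\gamma(\xi)=\sum_i\int_0^{r_i}e^{-\gamma t}dt+\Big(\mathsf E\int_0^Se^{-\gamma t}dt\Big)\sum_n\mathsf E_\xi e^{-\gamma t_n},$$
the claim follows from (2).

(c) The lower bound is (b). Start two systems from $\xi+[s]$ and $\xi$, with the same customers. In the first, the extra customer holds channel $c$. In the second, use channel $c$ only when all others hold primary customers. The first $c-1$ channels agree up to time $s$; let $\xi'$ be their state then.

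In the second system, let $b$ be the busy time of channel $c$ in $[0,s]$, and let $r$ be its remaining time at $s$. By (a) and (b),
$$u(\xi,s)=\mathsf E[s-b-u(\xi',r)]\ge s-\mathsf E[b+r].$$
The service times accepted by channel $c$ are i.i.d., and $b+r$ is at most their first partial sum exceeding $s$. By Lorden's inequality [16], this sum has mean at most $s+\mathsf ES^2/\mathsf ES=s+2\tau$.

(d) During $[0,t)$ the $j+1$ added customers stay, and the other channels form a stationary loss system of size $c-1-j$. The mean of $X-m$ is thus $j+1+m_{c-1-j}-m$. Apply (a). ∎

Since $\tau<\infty$, the function $h$ is integrable under $\pi_c$. Define
$$\sigma_F^2=2\,\mathsf E_c[h\,(X-m)].$$

**Lemma 2.** With $S$ independent of $\xi$,
$$\sigma_F^2=m\,\mathsf E_{c-1}u(\xi,S)^2,\qquad w_F=\frac1{\mu_2}+\frac{\sigma_F^2}{2\Delta}. \tag{3}$$

*Proof.* Applied over short intervals, Lemma 1(a) shows that $h(\xi(t))$ is locally Lipschitz between acceptances. The martingale in that lemma is therefore the compensated sum of its jumps $u$. Let $\phi_n(0)=\phi_n'(0)=0$ and $\phi_n''=\mathsf 1_{[-n,n]}$. Stationarity of $\phi_n(h(\xi(t)))$ gives
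$$\mathsf E_c[\phi_n'(h)(X-m)]=m\,\mathsf E_{c-1}[\phi_n(h+u)-\phi_n(h)-\phi_n'(h)u].$$
Let $n\to\infty$. Dominated convergence on the left and monotone convergence on the right prove the first formula.

Put $\delta=\Delta-\rho_2$, $I=(c-X-Q)^+$ and $z=1/(1+\eta)$ with $\eta>0$. Given the primary path, $Q$ has birth rate $\lambda_2$ and death rate $\mu_2(c-X-I)$. The mean drift of $z^Q(1-\mu_2\eta h)$ vanishes in stationarity. Dividing it by $\mu_2\eta$, we get
$$\mathsf E\,z^Q\big[\delta-I+\rho_2\eta z+\mu_2\eta h\,(X-m+I-\delta-\rho_2\eta z)\big]=0 .$$
Letting $\eta\downarrow0$ shows that $\mathsf EI=\delta$. Now subtract $\mathsf E(\delta-I)=0$, divide by $\eta$ and let $\eta\downarrow0$ again:
$$\delta\,\mathsf EQ=\rho_2+\tfrac12\mu_2\sigma_F^2+\mathsf E[IQ]+\mu_2\mathsf E[h(I-\delta)].$$
Here $\mathsf E[IQ]\le c\delta$. The last term also vanishes as $\delta\downarrow0$, because $0\le I\le c$, $\mathsf EI=\delta$, and $h$ has a fixed integrable law. This proves the second formula. ∎

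## 3. Delay analysis for general distributions

Define the two-moment approximation
$$w^*(v)=\frac1{\mu_2}+\frac{(1+v)\,md^2}{2\Delta}.$$

**Theorem 1.** *For every $c\ge1$, $a>0$ and $F$ with mean 1 and variance $v<\infty$,*
$$(1+v)md^2\le\sigma_F^2\le\Gamma\,(1+v)md^2,\qquad \Gamma=\min\{1/d,\ c,\ 1+432\sqrt c\}.$$
*Hence $w^*(v)\le w_F\le\Gamma w^*(v)$. If $a\le c$, then $\Gamma\le4$.*

*Proof.* By (3), Jensen's inequality given $S$, and Lemma 1(d), we have $\sigma_F^2\ge md^2\mathsf ES^2$. This is the lower bound. The upper bound takes four steps.

**Step 1: a decomposition.** Put $\alpha_i=1-B_c/B_i$, and let $P_i=\mathsf P(X=i)$ under $\pi_c$. Then $\sum_{l\le i}(m-l)P_l=aP_i\alpha_i$. The difference $\mathsf E_c[h\mid X=i+1]-\mathsf E_c[h\mid X=i]$ equals $\mathsf E_c[u(\xi,S_e)\mid X=i]$. Summation by parts therefore gives
$$\sigma_F^2=2m\,\mathsf E_{c-1}[\alpha_X\,u(\xi,S_e)]. \tag{4}$$
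The same computation with $X$ in place of $h$ gives $\mathsf E_{c-1}\alpha_X=V/m=d$.

For $0\le j<c$ define
$$u_j(s)=\mathsf E_{c-1-j}u(\xi,s),\quad \bar u_j=\mathsf Eu_j(S_e),\quad \omega_j=(\alpha_{c-1-j}-\alpha_{c-j})\,\mathsf P(K_{c-1}\ge j).$$
We have $\alpha_c=0$, and conditioning $\pi_{c-1}$ on $K_{c-1}\ge j$ produces $\pi_{c-1-j}$. Hence
$$\sigma_F^2=2m\sum_j\omega_j\bar u_j,\qquad \sum_j\omega_j=d,\qquad \bar u_0=\tau d. \tag{5}$$
By (E2), both $\alpha_{c-1-j}-\alpha_{c-j}$ and $\mathsf P(K_{c-1}\ge j)/\mathsf P(K_{c-1}=j)=1/B_{c-1-j}$ are positive and nonincreasing in $j$. Thus the law $(\omega_j/d)$ is stochastically smaller than that of $K_{c-1}$. With (E3) we obtain
$$\sum_{j\ge1}\omega_j\le\omega_0\Delta_{c-1},\qquad \sum_jj^2\omega_j\le d\,\mathsf EK_c^2 . \tag{6}$$

**Step 2: the bounds $1/d$ and $c$.** Lemma 1(c) gives $\bar u_j\le\tau$, so $\sigma_F^2\le2\tau md$. Also $\Delta_{c-1}\le(c-1)d$ by (E1). Then (5) and (6) give
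$$\sigma_F^2\le2\tau m\,\omega_0(d+\Delta_{c-1})\le2\tau m\,cd^2.$$

If $1\le a\le c$, take $n=\lfloor a\rfloor$. By (1) and (E3), $m_n-V_n=(\Delta_n+a-n)\Delta_n\le3V_n$, so $d\ge d_n\ge1/4$. If $a<1$, then $d\ge d_1>1/2$.

It remains to prove the bound $1+432\sqrt c$ for $a\ge c\ge2$. In this case (E2) gives $m':=m_{c-1}\ge a(c-1)/(a+c-1)\ge c/3$.

**Step 3: replacing free channels by customers.** We shall prove that
$$\bar u_j\le\tau d+108\,j^2\tau/\sqrt c,\qquad 1\le j<c. \tag{7}$$
The idea is that, by Lemma 1(d), $j$ free channels may be replaced by $j$ customers who leave together at any later time $z$. By monotonicity they need only leave close to $z$. A stationary state contains such groups, so we can compare $u_j$ with the known function $u_0$.

Fix $s>0$ and put $\varepsilon=\tau/\sqrt c$. For $z>0$ and $\xi\sim\pi_{c-1}$, let $N_z$ count the customers with remaining time in $(z-\varepsilon,z]$. Put
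$$p_z=F_e(z)-F_e(z-\varepsilon),\qquad f_z=\ell_\xi(z+s)-\ell_\xi(z)\ge0 .$$
Lemma 1(d) gives $\mathsf E_{c-1}f_z=s(1-d)$.

Let $z'=(z-\varepsilon)^+$ and $y\in(z',z]^j$. By Lemma 1(b,d), and since $m-m_{c-1-j}\le j+1$,
$$\Psi_j(z+s,y)-\Psi_j(z,y)\le\Psi_j(z+s,z,\dots,z)-\Psi_j(z',\dots,z')\le U,$$
where $U=s-u_j(s)+(j+1)\varepsilon$.

Write $(N)_j=N(N-1)\cdots(N-j+1)$. The explicit form of $\pi_{c-1}$ yields
$$\mathsf E_{c-1}[(N_z)_jf_z]=\frac{a^jZ_{c-1-j}}{Z_{c-1}}\int_{(z',z]^j}\big[\Psi_j(z+s,y)-\Psi_j(z,y)\big]\prod_{i=1}^jF_e(dy_i).$$
The prefactor is $m_{c-1}\cdots m_{c-j}\le(m')^j$, so this expectation is at most $(m'p_z)^jU$. If $p_z>0$, Bernoulli's inequality gives
$$\frac{(N_z)_j}{(m'p_z)^j}\ge\Big(\frac{(N_z-j+1)^+}{m'p_z}\Big)^j\ge1+j\Big(\frac{N_z-j+1}{m'p_z}-1\Big).$$
Multiply by $p_zf_z$, take expectations and rearrange:
$$p_z\big(u_j(s)-sd-(j+1)\varepsilon\big)\le\mathsf E_{c-1}[\psi_zf_z],\qquad \psi_z=j\Big(p_z-\frac{N_z}{m'}\Big)+\frac{j(j-1)}{m'}. \tag{8}$$
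This also holds if $p_z=0$, since then $N_z=0$ almost surely.

**Step 4: averaging over $z$.** We integrate (8) over $0<z<3\tau$. Markov's inequality gives
$$\int_0^{3\tau}p_z\,dz=\int_{3\tau-\varepsilon}^{3\tau}F_e(t)\,dt\ge\varepsilon F_e(2\tau)\ge\varepsilon/2 .$$
Let $N(t)$ count the customers with remaining time in $(0,t]$. Put $D(t)=F_e(t)-N(t)/m'$ and $\Omega=\sup D-\inf D$. Since $p_z-N_z/m'=D(z)-D(z-\varepsilon)$, the integral of $\psi_z$ over any subinterval of $(0,3\tau)$ is at most $j\varepsilon\Omega+3\tau j(j-1)/m'$.

Now $f_z$ is the increment over $(z,z+s]$ of the nondecreasing function $\ell_\xi$, and $\ell_\xi(3\tau+s)\le5\tau+s$ by Lemma 1(c). Fubini's theorem with respect to $d\ell_\xi$ gives, for every $\xi$,
$$\int_0^{3\tau}\psi_zf_z\,dz\le(5\tau+s)\Big(j\varepsilon\Omega+\frac{3\tau j(j-1)}{m'}\Big).$$

To estimate $\Omega$, note that $m'\Omega\le|X-m'|+2\sup_t|N(t)-XF_e(t)|$. Given $X$, the supremum exceeds $y\sqrt X$ with probability at most $2e^{-2y^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality [17]. Its conditional mean is thus at most $\sqrt{\pi X/2}$. Since $V_{c-1}\le m'$,
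$$\mathsf E_{c-1}\Omega\le(1+\sqrt{2\pi})/\sqrt{m'}\le4\sqrt{3/c}.$$
Combining these estimates, we find
$$u_j(s)-sd\le\frac{(j+1)\tau+2(5\tau+s)\big(4\sqrt3\,j+9j(j-1)\big)}{\sqrt c}.$$
Average over $s\sim F_e$. Since $j+1+48\sqrt3\,j\le108j$, this proves (7).

Finally, (E3) and (1) give $\mathsf EK_c^2\le4V=4md$. By (5), (6) and (7),
$$\sigma_F^2\le2\tau md^2\big(1+432\,m/\sqrt c\big)\le(1+v)md^2\big(1+432\sqrt c\big).\qquad∎$$

## 4. Constant service times

We now show that the order $\sqrt c$ is attained. The subscripts det and exp refer to constant and exponential primary service times of mean 1. Put
$$\kappa_c=2^{2c-1}\Big/\binom{2c}{c}.$$
This sequence increases, is at least $\sqrt{\pi c}/2$, and is asymptotic to it.

**Theorem 2.** *For all $c\ge1$ and $a>0$,*
$$\kappa_c\Big(1-\frac ca\Big)\le\frac{\sigma_{\det}^2}{md^2}\le\kappa_c,\qquad \frac{\kappa_c}2\cdot\frac{a-c}{a+c}\le\frac{\sigma^2_{\det}}{\sigma^2_{\exp}}\le\frac{\kappa_c}2 . \tag{9}$$
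*Consequently $\sup_{a,\mu_2}w_{\det}/w_{\exp}=\max\{1,\kappa_c/2\}$, which exceeds 1 if and only if $c\ge5$.*

*Proof.* **Step 1: an eigenfunction.** Order the remaining times as $0\le r_1\le\dots\le r_c\le1$. The generator is
$$\mathcal Af=-\sum_{i:\,r_i>0}\partial_if+a\,\mathsf 1(r_1=0)\big[f(r_2,\dots,r_c,1)-f(r)\big].$$
Let $G(z)=e^z/(1-z/a)$. For small $\epsilon\ne0$, let $\zeta_1,\dots,\zeta_c$ be the $c$th roots of $\epsilon$, and let $z_j$ be the solution near 0 of $z=\zeta_jG(z)^{1/c}$. Put
$$\Lambda=-\sum_jz_j,\qquad \theta=-\frac1c\sum_j\log G(z_j),\qquad g(r)=\frac{\det[z_j^{c-i}e^{z_jr_i}]_{i,j}}{\det[z_j^{c-i}]_{i,j}} .$$
Then $z_j^c=\epsilon G(z_j)$ and $(-1)^{c-1}\prod_jz_j=\epsilon e^{-\theta}$.

Clearly $\sum_i\partial_ig=-\Lambda g$. If $r_i=0$ and $i\ge2$, then $\partial_ig=0$, because two rows coincide. Suppose that $r_1=0$, and let $g^*$ be $g$ with the first row of its numerator replaced by $(e^{z_j}/z_j)_j$. The identity $z_j^{c-1}(a-z_j)=a\epsilon e^{z_j}/z_j$ gives
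$$ag-\partial_1g=a\epsilon g^*.$$
Extracting $z_j$ from column $j$ and permuting the rows cyclically gives
$$g(r_2,\dots,r_c,1)=\epsilon e^{-\theta}g^*.$$
Therefore $f=e^{\theta\sum r_i}g$ satisfies $(\mathcal A+\theta X)f=\Lambda f$.

**Step 2: the variance.** As in [11], $\Lambda$ and $\theta$ are power series in $\epsilon$. Lagrange inversion gives
$$\Lambda=-\sum_{n\ge1}\frac{\epsilon^n}n[z^{nc-1}]G^n,\qquad \theta=-\sum_{n\ge1}\frac{\epsilon^n}n[z^{nc}]G^n .$$
The function $g$ is entire in $(z,r)$, symmetric in the $z_j$, and equal to 1 at $z=0$. It is therefore analytic in $\epsilon$, and hence in $\theta$. Write $f=1+\theta f_1+O(\theta^2)$.

Stationarity gives $\Lambda\,\mathsf E_cf=\theta\,\mathsf E_c[Xf]$, so
$$\Lambda=m\theta+\theta^2\,\mathsf E_c[f_1(X-m)]+O(\theta^3).$$
Moreover $f_1$ is bounded and $\mathcal Af_1=m-X$. Optional stopping at $T$ shows that $f_1-h$ is constant. Thus $\sigma_{\det}^2$ is the second derivative of $\Lambda$ in $\theta$ at 0.

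We have $[z^n]G=a^{-n}Z_n$ and $[z^n]G^2=a^{-n}Y_n$, where $Y_n=\sum_{i\le n}(n+1-i)(2a)^i/i!$. Eliminating $\epsilon$ yields
$$\sigma_{\det}^2=a\,(Z_{c-1}Y_{2c}-Z_cY_{2c-1})/Z_c^3 .$$
Let $t=(2a)^{2c}/(2c)!=2\kappa_c(a^c/c!)^2$, and introduce
$$y=\frac{Z_{2c}(2a)}t,\quad x=\frac1B-1,\quad b=a-c,\quad k=\frac cx-b,\quad q=1+x-k,\quad L=x+2b .$$
Then $Y_{2c}-Y_{2c-1}=ty$ and $Y_{2c}=t[(1-2b)y+2a]$. Also $m=axB$, $k=\mathsf E[K_c\mid K_c\ge1]=1+\Delta_{c-1}$, and $d=Bq$ by (1). Substitution gives
$$\sigma_{\det}^2=2\kappa_caB^3(yL-2a),\qquad md^2=aB^3xq^2 . \tag{10}$$
Here $q>0$ because $d>0$, and $L>0$ because $\sigma_{\det}^2\ge0$.

**Step 3: comparison of the two expressions.** Primes now denote derivatives in $a$. Put $\varrho=a^{2c}e^{-2a}$. Using $a=b(1+x)+xk$ and $a\,\partial m_n/\partial a=V_n$, we find
$$ax'=-xk,\qquad ak'=k(k+b)-a=-V_{c-1},\qquad aq'=bq-k^2,$$
$$aL'=2b(1+x)+xk,\qquad a\varrho'=-2b\varrho,\qquad(\varrho y)'=-2\varrho .$$
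Let $\nu=\varrho xq/L^2>0$ and $\varphi=\frac12(1+x+bk^2/a)$. These identities give
$$\Big(\varrho\Big(y-\frac{2a}L\Big)\Big)'=-\frac{2\varrho}{L^2}\big[(1+x)L-aL'\big]=-2\nu,$$
$$\Big(\frac{\varrho xq^2}{2L}\Big)'=-\frac\nu{2a}\big[kqL+2k^2L+q\,aL'\big]=-2\varphi\nu .$$
Both differentiated functions are $\varrho$ times a rational function of $a$, so they vanish at infinity. By (10),
$$\frac{\sigma_{\det}^2}{md^2}=\kappa_c\,\frac{\int_a^\infty\nu}{\int_a^\infty\varphi\nu}. \tag{11}$$
Since $ck-ax=-xV_{c-1}$,
$$2\varphi'=\frac k{a^2}\,(ck-ax-2bV_{c-1})=-\frac{kLV_{c-1}}{a^2}\le0 .$$
Also $\varphi\to1$ as $a\to\infty$. Hence (11) lies between $\kappa_c/\varphi(a)$ and $\kappa_c$.

If $a>c$, then $x=c/(k+b)\le c/b$, and $k\le a/b$ because $k(k+b)\le a$. Thus $\varphi\le a/b$. This proves the first part of (9), whose lower bound is trivial for $a\le c$.

**Step 4: exponential service.** Theorem 1 gives $\sigma_{\exp}^2\ge2md^2$. For an upper bound, note that $X$ is now a birth–death process. Its Poisson equation gives $\mathsf E_c[u(\xi,S_e)\mid X=i]=\alpha_i$. By (4), $\sigma_{\exp}^2=2m\,\mathsf E_{c-1}\alpha_X^2$.

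Under $\pi_{c-1}$ let $A=c-X$, which has mean $k$. By (E2), $\alpha_X$ is an increasing concave function of $A$ that vanishes at $A=0$. So $\tilde A=k\alpha_X/d$ has mean $k$, and $\tilde A-A$ changes sign at most once, from plus to minus. Since $\tilde A+A$ increases with $A$, it follows that $\mathsf E\tilde A^2\le\mathsf EA^2$. Moreover,
$$\tfrac12\mathsf E[A(A+1)]=\sum_{i=0}^{c-1}\mathsf E(A-i)^+=\sum_{i=0}^{c-1}\mathsf P(A>i)(1+\Delta_{c-1-i})\le k^2 .$$
For $a>c$ we conclude that $\sigma_{\exp}^2\le2md^2(2-1/k)\le2md^2(1+c/a)$. This completes (9).

By (3), $w_{\det}/w_{\exp}$ lies between 1 and $\sigma_{\det}^2/\sigma_{\exp}^2$. It approaches these values as $\mu_2\to0$ and $\mu_2\to\infty$ respectively. Letting $a\to\infty$ gives the stated supremum. Finally, $\kappa_4/2=32/35$ and $\kappa_5/2=64/63$. ∎

The two theorems together settle the order of the worst violation of variance monotonicity.

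**Theorem 3.** *Let $\mathcal R_c$ be the supremum of $w_F/w_{\tilde F}$ over all $a,\mu_2>0$ and all distributions of mean 1 with $\operatorname{Var}F\le\operatorname{Var}\tilde F<\infty$. Then*
$$\tfrac12\sqrt{\pi c}\le\kappa_c\le\mathcal R_c\le\min\{c,\ 1+432\sqrt c\}.$$
*The same bounds hold if the variances must be equal. In particular, $\mathcal R_c=1$ if and only if $c=1$.*

*Proof.* The upper bound follows from Theorem 1, since $w^*$ increases with $v$. For the lower bound, let $\tilde F$ be exponential, and let $F$ put mass $1/2$ at each of 0 and 2. Both have variance 1. Customers with zero service time have no effect on $X$. Under $F$, the process $X$ is therefore the constant-service process slowed down by a factor 2, and $\sigma_F^2=2\sigma_{\det}^2$. Let $\mu_2\to\infty$ and then $a\to\infty$, and use (9). ∎

## 5. Numerical insights

One experiment in [1] varies the secondary arrival rate at primary load $a=1/4$, with $c=2$ and $c=5$. At this load $1/d\le1/d_2<1.046$. By Theorem 1, $w^*$ is then accurate to within 4.6% for every primary distribution with finite variance.

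The exponential, Erlang-5 and Erlang-10 distributions have $1+v=2$, $1.2$ and $1.1$. Since $1.046\cdot1.1<1.2$ and $1.046\cdot1.2<2$, the ordering observed in that experiment provably holds in heavy traffic.

Under primary overload the ordering of distributions by variance can fail. The table gives the supremum over $a$ of $\sigma_{\det}^2/\sigma_{\exp}^2$, which is the heavy-traffic delay ratio in the limit of short secondary services.

| $c$ | 2 | 4 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\kappa_c/2$ | 0.667 | 0.914 | 1.016 | 1.419 | 4.437 | 14.01 |

Large systems do not need extreme overload. By (9), the ratio is at least 2.8 for $c=1000$ and $a=1500$. It tends to infinity whenever $c\to\infty$ and $(a-c)/\sqrt c\to\infty$, even if $a/c\to1$.

## 6. Conclusion

With exponential secondary service times, the mean and variance of the primary service time determine the heavy-traffic secondary delay within a factor 4 if the primary load is at most $c$. Over all primary loads the best possible factor has order $\sqrt c$. The growth of delay with variance holds up to a factor of that order, and no smaller order suffices.

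We have not optimized the constant 432, and we do not know whether $\mathcal R_c=\kappa_c$. This would follow from the inequality $\sigma_F^2\le(1+v)\sigma_{\det}^2$, which we leave open.
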